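# A Short Proof of the Index Theorem for Bandits with Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Fershtman and Pavan (2019) states that an index policy is optimal in a discounted bandit problem in which new arms are found through search. This note gives a short, self-contained proof, for general state spaces and possibly unbounded rewards. One inequality, a form of Whittle's bound, is used twice. Applied to all the arms on hand, it bounds the payoff of every policy. Applied to the arms produced by a single pull, it shows that the index policy attains the bound.

The proof assumes that expected discounted tails vanish and that the value function satisfies a transversality condition. The second assumption holds whenever the tails vanish uniformly over policies. Given the first, it is also necessary for the conclusion, and an example shows that it cannot be omitted.

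## 1 Introduction

When the arms of a bandit are given in advance, it is optimal to pull one with the highest index (Gittins and Jones, 1974). Fershtman and Pavan (2019, henceforth FP) allow the decision maker to spend a period searching for new arms instead, using a technology that evolves with its own past results. Their Theorem 1 says that search can be given an index too, and that following the highest index remains optimal.

The difficulty is that search pays only through the arms it finds. Its index is a supremum over all ways of managing those arms, so it seems that the best way must be identified before search can be compared with anything else. FP accordingly start from a description of the optimal stopping time in that supremum. They cut the path of the index policy into blocks and derive an integral formula for its payoff. They then verify the Bellman equation by differentiating in an auxiliary reward and integrating by parts.

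These steps can be avoided. Let $V(A,m)$ be the value of a collection of arms $A$ when the decision maker may retire at any time for a lump sum $m\ge0$. By convexity, the value of a single arm $j$ can be written as $\mathbb E\max\{m,Y_j\}$ for some random variable $Y_j$. Taking these variables to be independent, a short induction gives

$$V(A,m)\le \mathbb E\max\{m,\ Y_j: j\in A\}.$$

With $A$ equal to the arms on hand, this bounds every policy. With $A$ equal to the arms that replace the top arm when it is pulled, it shows that the index policy earns at least the bound. The argument never asks which plan attains an index, or whether any plan does.

One hypothesis needs care. FP assume that expected discounted tails vanish, and use this as a transversality condition. If the tails vanish uniformly over policies, as with bounded rewards and costs, their theorem holds as stated. If they vanish only policy by policy, it can fail. I therefore prove it under a condition that is necessary and sufficient. The result covers every instance of the model with vanishing tails in which the index policy is optimal from every initial state.

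Section 2 sets out the model. Section 3 gives the counterexample, the theorem and its proof. Section 4 concludes, and the Appendix verifies two claims about the transversality condition.

**Related literature.** The model is a branching bandit in the sense of Weiss (1988), with a general state space; see also Whittle (1981) and Keller and Oldale (2003). The shortest earlier proof I know for branching bandits is the one indicated by Tsitsiklis (1994), which eliminates states one at a time from a semi-Markov model. Like the polyhedral proof of Bertsimas and Niño-Mora (1996), it requires finitely many states. FP's search arm, which records its whole history, has infinitely many.

Arguments in the style of Weber (1992) rely on knowing which plans attain an index. Zhang (2026) gives such a proof for search on a known tree, constructing the indices backward from the leaves. A later version of FP's paper (Fershtman and Pavan, 2023) works through a recursive characterization of the search index. The proof below needs no reduction of states, no approximation by finite models and no recursive description of the index.

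Its ingredients are not mine. The retirement option and the product formula are due to Whittle (1980). Lemma 2 is the bound that Brown and Smith (2013) prove for bandit superprocesses; see also Hadfield-Menell and Russell (2015). The variables $Y_j$ are versions of the capped, or surrogate, values of Weber (1992) and Kleinberg, Waggoner and Weyl (2016). Scully and Doval (2024) and Chawla, Christou, Harlev and Scully (2024) extend these values to alternatives that involve internal decisions. For a fixed set of arms, my argument is essentially Whittle's verification, which Scully and Terenin (2025) present in terms of surrogate values.

What I add is the second use of the bound, on the successors of the pulled arm. I have not seen this step elsewhere. It reduces the extra work caused by search to the single inequality in (9). Everything used is proved below.

## 2 Model

**Arms and search.** Periods are $t=0,1,\dots$, and the discount factor is $\delta\in(0,1)$. At any time there are finitely many physical arms and one search arm. Each has a state in an arbitrary measurable space. One physical arm, the *opt-out arm*, always pays zero.

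In each period the decision maker pulls one arm. Pulling arm $i$ yields a net reward with mean $r_i$ and replaces $i$ by a finite random list $C_i$ of *successors*.

- For a physical arm, $C_i$ consists of the same arm in its new state.
- For the search arm, the net reward is minus the search cost, and $C_i$ consists of the search arm in its new state together with the arms found.

Given the past, the joint law of the reward and $C_i$ depends only on the state of $i$, and does so measurably. The other arms do not change. This is FP's model, with each arm's type included in its state.

**States and collections.** The state $S$ of the system is the list of arms on hand. A *collection* is any sublist of a state of the system. For a collection $A$ and $i\in A$, let $A^i$ be the random collection obtained by replacing $i$ with $C_i$.

**Policies.** A policy $\chi$ selects an arm in each period as a measurable function of the history. Let $u_t$ be the net reward in period $t$, and define

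$$J^\chi(S)=\mathbb E^\chi\Big[\sum_{t\ge0}\delta^tu_t\,\Big|\,S\Big],\qquad V^*(S)=\sup_\chi J^\chi(S).$$

Throughout, each $u_t$ is integrable, each $J^\chi(S)$ is finite, and tails vanish:

$$\lim_{T\to\infty}\mathbb E^\chi\Big[\sum_{t\ge T}\delta^tu_t\,\Big|\,S\Big]=0\qquad\text{for every }S\text{ and }\chi. \tag{1}$$

This is how I read FP's condition (1). As printed, their condition multiplies the already discounted tail by a further factor $\delta^T$. Example 1 below satisfies both versions.

## 3 Optimal policy

### 3.1 Indices and a cautionary example

A *plan* for a collection $A$ consists of a rule $\pi$ for pulling the arms of $A$ and their descendants, and a stopping time $\tau\in\{0,1,\dots,\infty\}$. The *index* of arm $i$ is

$$\mathcal G_i=\sup_{\pi,\ \tau\ge1}\frac{\mathbb E\big[\sum_{t<\tau}\delta^tu_t\big]}{\mathbb E\big[\sum_{t<\tau}\delta^t\big]}, \tag{2}$$

where the supremum is over plans for $i$ alone. For a physical arm this is the Gittins index, FP's (2). For the search arm it is FP's (3).

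**Definition 1.** An *index policy* $\chi^*$ pulls an arm with the highest index in every period.

Any measurable tie-breaking rule is allowed, including FP's, which favors search.

Condition (1) alone does not make such a policy optimal, because the policy may postpone its rewards forever.

**Example 1.** Search is free. The $n$-th search finds one arm, of type $n$, which pays $a_n=\delta^{-n}\frac{n}{n+1}$ on its first pull and zero afterwards. Initially only the search and opt-out arms are present.

Consider a state in which $n$ searches have been made, and restart the clock. The physical arms on hand pay a finite total. Number the positive payments from arms found later by $k=0,1,\dots$. If payment $k$ comes from type $n+l$, it is preceded by at least $l$ searches and $k$ payments. Its discounted value is therefore at most $\delta^{l+k}a_{n+l}\le\delta^{k-n}$. So rewards are nonnegative and their discounted sum is bounded by a constant that depends only on the state. Hence (1) holds and $V^*$ is finite.

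Now consider the plan that searches $L\ge1$ times and then alternates forever between pulling the newest arm and searching. Its payment $k$ comes from type $n+L+k$ in period $L+2k$. Its ratio in (2) is thus at least $\delta^{-n}\frac{L}{L+1}$. Letting $L\to\infty$, the search index is at least $\delta^{-n}$. This exceeds the indices $a_1,\dots,a_n$ of the arms already found, and that of the opt-out arm.

The index policy therefore searches forever and earns $0$. Searching once and pulling the arm found earns $1/2$.

### 3.2 Optimality of the index policy

What fails in the example is the analogue of (1) in which the continuation after period $T$ is chosen optimally.

**Condition T.** For every initial state $S_0$, the value $V^*(S_0)$ is finite and $\delta^T\,\mathbb E^{\chi^*}[V^*(S_T)\mid S_0]\to0$ as $T\to\infty$.

**Theorem 1.** *Under (1), every index policy that satisfies Condition T is optimal from every initial state.*

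The next result, proved in the Appendix, shows that nothing is lost by imposing Condition T. It is not used in the proof of the theorem.

**Proposition 1.** *Assume (1).*

*(a) If, for each $S$, the convergence in (1) is uniform over policies, then every index policy satisfies Condition T. In particular, this is so when rewards and costs are bounded.*

*(b) An index policy that is optimal from every initial state satisfies Condition T.*

### 3.3 Proof of Theorem 1

Step 1 represents each collection by a random variable. Step 2 bounds the value of a collection in terms of its individual arms. Step 3 shows that the index policy attains the bound.

**Step 1.** For a collection $A$ and $m\in\mathbb R$, let

$$V(A,m)=\sup_{\pi,\tau}\ \mathbb E\Big[\sum_{t<\tau}\delta^tu_t+\delta^\tau m\Big], \tag{3}$$

where the supremum is over plans for $A$ and $\delta^\infty=0$. A plan for $A$ can be run in any state $S$ containing $A$, by ignoring the other arms and opting out from $\tau$ on. Hence

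$$0\le V(A,0)\le V(S,0)=V^*(S)<\infty.$$

As a supremum of affine functions with slopes in $[0,1]$, the function $V(A,\cdot)$ is convex, nondecreasing and 1-Lipschitz.

Let $V_n$ be the supremum in (3) over $\tau\le n$. Then $V_0(A,m)=m$, and backward induction gives

$$V_{n+1}(A,m)=\max\Big\{m,\ \max_{i\in A}\big(r_i+\delta\,\mathbb E V_n(A^i,m)\big)\Big\}. \tag{4}$$

By (1), truncating a given plan at time $n$ changes its payoff by an amount that tends to zero. So $V_n\uparrow V$, and monotone convergence yields the Bellman equation

$$V(A,m)=\max\Big\{m,\ \max_{i\in A}\big(r_i+\delta\,\mathbb E V(A^i,m)\big)\Big\}. \tag{5}$$

For a single arm $i$, put $g_i=\mathcal G_i/(1-\delta)$. Since $1-\delta^\tau=(1-\delta)\sum_{t<\tau}\delta^t$, definitions (2) and (3) show that $V(i,m)>m$ if and only if $m<g_i$. By (5), and by continuity at $m=g_i$,

$$V(i,m)=\begin{cases} r_i+\delta\,\mathbb E V(C_i,m)&\text{if } m\le g_i,\\ m&\text{if } m\ge g_i.\end{cases} \tag{6}$$

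**Lemma 1.** *For every collection $A$ there is a random variable $Y_A$, with $0\le Y_A\le V(A,0)/(1-\delta)$, such that*

$$V(A,m)=\mathbb E\max\{m,Y_A\}\qquad\text{for all } m\ge0. \tag{7}$$

*For a single arm, $Y_i\le\max\{g_i,0\}$.*

**Proof of Lemma 1.** For $m\ge0$, a plan that pulls at least once earns at most $V(A,0)+\delta m$. So $V(A,m)=m$ whenever $m\ge b:=V(A,0)/(1-\delta)$. The right derivative $F_A$ of $V(A,\cdot)$ is therefore nonnegative, nondecreasing, right-continuous, and equal to $1$ on $[b,\infty)$.

Let $Y_A\in[0,b]$ satisfy $\Pr(Y_A\le y)=F_A(y)$ for $y\ge0$. For $m\ge0$ and $B\ge\max\{m,b\}$,

$$\mathbb E\max\{m,Y_A\}=B-\int_m^BF_A(y)\,dy=B-V(A,B)+V(A,m)=V(A,m).$$

For a single arm, (6) gives $F_i=1$ on $[g_i,\infty)$, which proves the last claim. □

From now on, the $Y$'s in any expression are drawn independently, given the collections that label them. Those of collections not being pulled are also independent of the outcome of the pull. By (4), $V$ is jointly measurable, so the law of $Y_A$ is measurable in $A$. Expectations are interchanged only for nonnegative integrands.

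**Step 2.** The following bound is the only inequality needed between a collection and its parts.

**Lemma 2.** *For every collection $A$ and every $m\ge0$,*

$$V(A,m)\le\mathbb E\max\{m,\ Y_j:j\in A\}. \tag{8}$$

**Proof of Lemma 2.** Fix $m$. I show by induction on $n$ that, for every collection $A$ and every partition of it into parts $A_1,\dots,A_k$,

$$V_n(A,m)\le W(A_1,\dots,A_k):=\mathbb E\max\{m,Y_{A_1},\dots,Y_{A_k}\}.$$

Since $W\ge m$, this holds for $n=0$. Suppose it holds for $n$. Take any $i\in A$, say $i\in A_1$, and let $M=\max\{m,Y_{A_2},\dots,Y_{A_k}\}$. Conditioning on $M$,

$$\begin{aligned}
W(A_1,\dots,A_k)&=\mathbb E V(A_1,M)&&\text{by (7)}\\
&\ge r_i+\delta\,\mathbb E V(A_1^i,M)&&\text{by (5)}\\
&=r_i+\delta\,\mathbb E W(A_1^i,A_2,\dots,A_k)&&\text{by (7)}\\
&\ge r_i+\delta\,\mathbb E V_n(A^i,m)&&\text{by induction.}
\end{aligned}$$

By (4), the claim holds for $n+1$. Let $n\to\infty$ and take the parts to be single arms. □

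**Step 3.** For a state $S$, define $U(S)=\mathbb E\max_{j\in S}Y_j$. Lemma 2 with $m=0$, and the upper bound in Lemma 1, give

$$V^*(S)\le U(S)\le \frac{V^*(S)}{1-\delta}.$$

Let $i$ have the highest index in $S$, and let $M=\max\{0,\ Y_j: j\in S,\ j\ne i\}$. The opt-out arm has index zero, so $g_i\ge0$. Lemma 1 then gives $M\le g_i$. Apply (7), then (6), and then Lemma 2 *to the successors* $C_i$:

$$\begin{aligned}
U(S)=\mathbb E V(i,M)&=r_i+\delta\,\mathbb E V(C_i,M)\\
&\le r_i+\delta\,\mathbb E\max\{M,\ Y_c:c\in C_i\}=r_i+\delta\,\mathbb E U(S^i).
\end{aligned} \tag{9}$$

An index policy pulls such an arm in every period. Iterating (9) along it,

$$V^*(S_0)\le U(S_0)\le\mathbb E^{\chi^*}\Big[\sum_{t<T}\delta^tu_t\Big]+\frac{\delta^T}{1-\delta}\,\mathbb E^{\chi^*}V^*(S_T).$$

As $T\to\infty$, the first term on the right tends to $J^{\chi^*}(S_0)$ by (1), and the second tends to zero by Condition T. Hence $J^{\chi^*}(S_0)=V^*(S_0)$. ■

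### 3.4 The value function and meta arms

The last display also shows that $V^*=U$. Under the hypotheses of Theorem 1, Whittle's product formula therefore holds with search:

$$V^*(S)=\mathbb E\max_{j\in S}Y_j=\int_0^\infty\Big(1-\prod_{j\in S}F_j(y)\Big)\,dy .$$

The proof also explains why search differs from the "meta arm" in FP's Example 2, for which no index policy is optimal. Equation (6) says that the same first action is optimal for every retirement reward $m\le g_i$. The meta arm can be started in two ways, and the better one depends on $m$. In FP's example, version B is better at $m=0$ and version A at $m=100$. The search arm can be started in only one way. All the decisions that follow are choices among arms, and Lemma 2 bounds their value without resolving them.

## 4 Concluding remarks

The proof never distinguishes the search arm from a physical arm. It uses only that a pull takes one period and replaces an arm by a finite nonempty list of arms, with a reward and a law determined by that arm's state. Given an opt-out arm, (1) and Condition T, Theorem 1 therefore also holds with several independent search arms, with searches that uncover new search opportunities, and with physical arms that generate new arms.

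## Appendix

**Proof of Proposition 1.** The recursion (4), the convergence $V_n(S,0)\uparrow V^*(S)$ and equation (5) were derived from (1) alone, so they are available here.

(a) Let $\varepsilon_T(S)$ be the supremum over policies of the absolute value of the expectation in (1). By hypothesis, $\varepsilon_T(S)\to0$.

Each maximum in (4) is over finitely many actions. Choosing the first maximizer at each stage, and opting out upon retirement, gives a measurable policy with payoff $V_n(S,0)$. This number is therefore finite, and for large $T$,

$$V^*(S)\le V_T(S,0)+\varepsilon_T(S)<\infty.$$

Next, follow $\chi^*$ for $T$ periods and then switch to the policy that attains $V_n(S_T,0)$. The expected discounted tail of this policy from period $T$ is

$$\delta^T\,\mathbb E^{\chi^*}V_n(S_T,0)\le\varepsilon_T(S_0).$$

Letting $n\to\infty$ gives $0\le\delta^T\,\mathbb E^{\chi^*}V^*(S_T)\le\varepsilon_T(S_0)$, and Condition T follows. If $|u_t|\le K$ for all $t$, then $\varepsilon_T\le K\delta^T/(1-\delta)$, so the bounded case is included.

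(b) If $\chi^*$ is optimal from every state, then $V^*=J^{\chi^*}$ is finite. Iterating (5) at $m=0$ along $\chi^*$ gives

$$0\le\delta^T\,\mathbb E^{\chi^*}V^*(S_T)\le V^*(S_0)-\mathbb E^{\chi^*}\Big[\sum_{t<T}\delta^tu_t\Big].$$

By (1), the right side tends to $V^*(S_0)-J^{\chi^*}(S_0)=0$. □
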